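\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Consistency of the Empirical Bayes Estimator of the Mean of a
Mixing Distribution: A Proof by Adding One Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

Let $\theta_i\sim G$ be independent latent parameters, and let
$Y_i\sim f(y|\theta_i)$ be recorded only if it falls in a set $A$. The
distribution $G$ need not be identifiable, and its Generalized Maximum
Likelihood Estimator (GMLE) need not be unique. Greenshtein (2025) proved that,
for suitable functions $\eta$, if {\it some} sequence of GMLEs converges weakly
to $G$, then {\it every} sequence of GMLEs gives a strongly consistent
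estimator of $E_G\eta(\theta)$.

We prove this theorem from a one-line inequality: adding an observation at $y$
cannot lower the fitted density at $y$. The only other tools are Fubini's
theorem and bounded convergence. The proof uses no concavity of the
log-likelihood, no continuity in $y$, no covering of the sample space, and no
law of large numbers.

\section{Introduction}

This paper gives a short proof of the main result, Theorem 3, of Greenshtein
(2025). The pairs $(\theta_i,Y_i)$ are i.i.d., with $\theta_i\sim G$ and
$Y_i|\theta_i\sim f(y|\theta_i)$, where the densities are taken with respect to
a $\sigma$-finite measure $\mu$. For a function $\eta$ and a distribution $H$
on the parameter set $\Theta$, write
$$\eta_H=\int\eta(\theta)\,dH(\theta).$$
The target is $\eta_G$, and the estimator is $\eta_{\hat G^n}$, where
$\hat G^n$ is a GMLE. The theorem is of interest because it covers sequences
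$\hat G^n$ that do not converge to $G$, as in this variant of Greenshtein's
first example.

\begin{example}
Let $Y_i\sim Bernoulli(\theta_i)$, with $G$ uniform on $\Theta=[1/4,3/4]$.
Almost surely, for large $n$, the GMLEs are exactly the distributions on
$\Theta$ with mean $\bar Y_n$. Mixing $G$ with a vanishing mass at an endpoint
gives GMLEs that converge to $G$. The point masses at $\bar Y_n$ are GMLEs that
do not. Both sequences estimate $E_G\theta$ consistently.
\end{example}

\noindent{\bf Basic Definitions}

Throughout, $\Theta$ is a metric space, and $\Rightarrow$ denotes weak
convergence. The values of $Y$ that count as a response form a Borel subset $A$
of a Euclidean space, with $\mu(A)>0$. As in Greenshtein (2025), the truncated
densities and their mixtures are
$$f^T(y|\theta)=\frac{f(y|\theta)}{P_\theta(A)},\qquad
f^T_H(y)=\int f^T(y|\theta)\,dH(\theta),\qquad y\in A,$$
where $P_\theta(A)=\int_A f(y|\theta)\,d\mu(y)$.

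{\bf GMLE.} A GMLE for a sample $(y_1,\dots,y_n)$ is any distribution on
$\Theta$ that maximizes
$$L_n(H)=\prod_{i\le n:\;y_i\in A}f^T_H(y_i).$$
The set of all GMLEs for $(Y_1,\dots,Y_n)$ is denoted by $\Gamma^n$.

{\bf Sampling.} Let $P$ be the common law of the $Y_i$, and let
$f_G=\int f(\cdot|\theta)\,dG(\theta)$. Truncated sampling can be formalized in
three ways, and our results hold for each of them:
\begin{itemize}
\item[(a)] $P$ has density $f_G$, and values outside $A$ are discarded;
\item[(b)] $n$ counts respondents only, and $P$ has density
$f_G/\int_Af_G\,d\mu$ on $A$;
\item[(c)] each $Y_i$ is drawn from $f^T(\cdot|\theta_i)$, so that $P$ has
density $f^T_G$ on $A$.
\end{itemize}

\subsection{Earlier proofs: a brief review}

Kiefer and Wolfowitz (1956) proved consistency of the GMLE under
identifiability, and Redner (1981) studied maximum likelihood without it.
Consistency of the fitted density is usually derived from a uniform law of
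large numbers or a compactness argument; see Pfanzagl (1988) and van de Geer
(1993).

Greenshtein (2025), developing Greenshtein (2024), proceeds through a
uniqueness theorem. Concavity of the log-likelihood shows that all GMLEs have
the same fitted density at the data points (see also Lindsay, 1995). This
agreement is extended, approximately, to the rest of $A$. To do so, $A$ is
reduced to a compact set, which is covered by small cells; each cell eventually
contains an observation, and uniform continuity in $y$ controls the densities
within a cell. Greenshtein and Ritov (2026) shorten the concavity step, and
prove consistency in probability for discrete observations under different
assumptions. None of these steps is needed in our proof.

Our ingredients are not new in themselves. Refitting a model with one
hypothetical observation underlies sequential normalized maximum likelihood
(Roos and Rissanen, 2008; Kot{\l}owski and Gr\"unwald, 2011) and the predictor
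of Mourtada and Ga\"iffas (2022). Lemma \ref{lem:add} is the familiar
comparison of two maximizers, of the kind used in the ``be the leader''
argument of Kalai and Vempala (2005). The last line of the proof is the
argument of Scheff\'e (1947). What we have not seen elsewhere is their use to
transfer consistency from one sequence of maximizers to all of them.

\subsection{Overview}

Putting one more observation $y$ in front of an i.i.d.\ sequence gives another
i.i.d.\ sequence. Hence the enlarged data also have GMLEs that converge to $G$.
Their fitted values at $y$ tend to $f^T_G(y)$, and they bound from above the
fitted value at $y$ of {\it every} GMLE for the original data. Finally, a
probability density that is nowhere much above $f^T_G$ must be close to
$f^T_G$, because both integrate to one.

{\bf Structure of the paper.} Section \ref{sec:add} gives the inequality and
the regularity assumptions. Section \ref{sec:conv} proves the theorem. Section
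\ref{sec:role}, which is not part of the proof, describes what happens when no
convergent sequence of GMLEs is assumed.

\section{On the Effect of One Additional Observation}\label{sec:add}

\subsection{Monotonicity of $f^T_{\hat G}(y)$ at the added point}

\begin{lemma}\label{lem:add}
Let $y\in A$. Let $\hat G$ be a GMLE for $(y_1,\dots,y_n)$, with
$0<L_n(\hat G)<\infty$, and let $\tilde G$ be a GMLE for $(y,y_1,\dots,y_n)$.
Then
$$f^T_{\hat G}(y)\le f^T_{\tilde G}(y).$$
\end{lemma}

\begin{proof}
By the maximality of $\tilde G$, and then that of $\hat G$,
\[
L_n(\hat G)\,f^T_{\hat G}(y)\;\le\;L_n(\tilde G)\,f^T_{\tilde G}(y)
\;\le\;L_n(\hat G)\,f^T_{\tilde G}(y).\qedhere
\]
\end{proof}

\subsection{Assumptions}

The following conditions are those of Assumption 1 in Greenshtein (2025).

\begin{Assumption}\label{as:reg}
There is a function $h$ on $A$ for which the following hold.
\begin{itemize}
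\item[i)] $\eta(\theta)=E(h(Y)\,|\,Y\in A,\theta)$ for all $\theta\in\Theta$.
\item[ii)] $c=\inf_{y\in A,\theta}f(y|\theta)>0$.
\item[iii)] $f$ is uniformly continuous on $A\times\Theta$,
$\;C=\sup_{y\in A,\theta}f(y|\theta)<\infty$, and $h$ is bounded and
continuous.
\item[iv)] The functions $f(\cdot|\theta)$ have a common $\mu$-integrable upper
bound on $A$.
\end{itemize}
\end{Assumption}

We use three immediate consequences. First,
$0<c\mu(A)\le P_\theta(A)\le1$, so that
\begin{equation}\label{eq:bound}
\mu(A)<\infty\qquad\mbox{and}\qquad
c\le f^T(y|\theta)\le M\equiv\frac{C}{c\mu(A)}.
\end{equation}
In particular, every likelihood $L_n(H)$ is positive and finite. Second,
$P_\theta(A)$ is continuous in $\theta$, by bounded convergence. Thus
$f^T(y|\theta)$ is bounded and continuous in $\theta$, and
\begin{equation}\label{eq:weak}
H^n\Rightarrow G\quad\mbox{implies}\quad
f^T_{H^n}(y)\to f^T_G(y)\ \mbox{ for every }y\in A.
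\end{equation}
Third, Part i) and Fubini's theorem give, for every $H$,
\begin{equation}\label{eq:eta}
\eta_H=\int_\Theta\int_Ah(y)f^T(y|\theta)\,d\mu(y)\,dH(\theta)
=\int_Ah\,f^T_H\,d\mu.
\end{equation}

\section{Convergence of $\eta_{\hat G}$ to $\eta_G$ under Truncation}
\label{sec:conv}

The remaining hypothesis is Assumption 3 of Greenshtein (2025), the almost sure
existence of one convergent sequence of GMLEs.

\begin{Assumption}\label{as:exist}
There is a measurable set $S$ of data sequences, with $P^\infty(S)=1$, such
that for each $(y_1,y_2,\dots)\in S$ one can choose GMLEs $\hat G^n_0$ for
$(y_1,\dots,y_n)$ with $\hat G^n_0\Rightarrow G$.
\end{Assumption}

\begin{theorem}[Greenshtein, 2025, Theorem 3]\label{thm:main}
Suppose that Assumptions \ref{as:reg} and \ref{as:exist} hold. Then, with
probability one, all sequences $\hat G^n\in\Gamma^n$ satisfy
$$\eta_{\hat G^n}\to\eta_G.$$
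\end{theorem}

\begin{proof}
Apply Fubini's theorem to $P^\infty=P\times P^\infty$. For almost every data
sequence $(y_1,y_2,\dots)$, we have $(y,y_1,y_2,\dots)\in S$ for $P$-almost
every $y$. Since $P$ has a positive density on $A$, this holds for
$\mu$-almost every $y\in A$. Fix such a data sequence, and any GMLEs
$\hat G^n$ for it.

For each of these $y$, the definition of $S$ supplies GMLEs $\tilde G^n$ for
$(y,y_1,\dots,y_n)$ with $\tilde G^n\Rightarrow G$. By Lemma \ref{lem:add} and
(\ref{eq:weak}),
$$f^T_{\hat G^n}(y)\le f^T_{\tilde G^n}(y)\longrightarrow f^T_G(y).$$
Hence $(f^T_{\hat G^n}-f^T_G)^+\to0$ $\mu$-almost everywhere on $A$. Both
densities integrate to one, so by (\ref{eq:eta}), (\ref{eq:bound}) and bounded
convergence,
\[
|\eta_{\hat G^n}-\eta_G|
\le\|h\|_\infty\int_A|f^T_{\hat G^n}-f^T_G|\,d\mu
=2\|h\|_\infty\int_A(f^T_{\hat G^n}-f^T_G)^+\,d\mu\longrightarrow0.\qedhere
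\]
\end{proof}

\noindent{\bf Remark 1.} The auxiliary estimators $\tilde G^n$ depend on $y$,
but they are never integrated over $y$. They therefore need not be chosen
measurably.

\medskip
\noindent{\bf Remark 2.} The proof establishes more than the statement.
Continuity of $f$ was used only in $\theta$, and continuity of $h$ was not
used. So the sample space may be any measurable space, with $f$ jointly
measurable and $h$ bounded and measurable. Two estimators were never averaged,
so the likelihood may be maximized over any fixed class of mixing
distributions, convex or not, for which Assumption \ref{as:exist} holds. In all
these cases the fitted densities converge to $f^T_G$ in $L^1(\mu)$.

\section{On the Role of the Existence Assumption}\label{sec:role}

Our proof bypasses Theorems 1 and 2 of Greenshtein (2025). They state that,
under Assumption \ref{as:reg} alone,
$\eta_{\hat G_1^n}-\eta_{\hat G_2^n}\to0$ almost surely for any two sequences
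of GMLEs. For completeness we recover them by identifying the common limit.
Unlike the proof above, this uses continuity in $y$, and it is the classical
argument through a uniform law of large numbers (compare van de Geer, 1993).

\begin{theorem}\label{thm:limit}
Suppose that Assumption \ref{as:reg} holds. Then, with probability one, all
sequences $\hat G^n\in\Gamma^n$ satisfy
$$\eta_{\hat G^n}\to E(h(Y_1)\,|\,Y_1\in A).$$
\end{theorem}

\begin{proof}
Let $Q$ be the law of $Y_1$ given $Y_1\in A$, and let $Q_n$ be the empirical
law of those $Y_i$, $i\le n$, that lie in $A$. The density of $Q$ is
$f^T_{G^*}$, where $G^*=G$ under sampling scheme (c), and
$dG^*(\theta)\propto P_\theta(A)\,dG(\theta)$ under (a) and (b). (This
reweighting appears in Greenshtein and Ritov, 2026, equation (4).)

Put $\ell_H=\log(f^T_{G^*}/f^T_H)$. By (\ref{eq:bound}) and Part iii), the
functions $\ell_H$ are bounded in absolute value by $B=\log(M/c)$ and have a
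common modulus of continuity. Given $\epsilon>0$, a fine grid therefore splits
$A$ into countably many cells $\Delta_k$, on each of which every $\ell_H$
varies by at most $\epsilon$. Maximality gives
$\int\ell_{\hat G^n}\,dQ_n\le0$. Pinsker's inequality states that
$\frac12\|p-q\|_1^2\le\int p\log(p/q)\,d\mu$ for probability densities $p,q$.
Hence
$$\tfrac12\|f^T_{\hat G^n}-f^T_{G^*}\|_1^2
\le\int\ell_{\hat G^n}\,d(Q-Q_n)
\le2\epsilon+2B\sum_k\big(Q(\Delta_k)-Q_n(\Delta_k)\big)^+,$$
where the second inequality comes from replacing $\ell_{\hat G^n}$ on each cell
by one of its values there. The $k$th term of the sum is at most
$Q(\Delta_k)$, and it tends to zero almost surely by the strong law. So the
sum, which does not depend on the choice of $\hat G^n$, tends to zero almost
surely. Take $\epsilon=1,1/2,1/3,\dots$ and apply (\ref{eq:eta}) to get
$\eta_{\hat G^n}\to\int h\,dQ$.
\end{proof}

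\noindent{\bf Remark 3.} When both assumptions hold, the limits in Theorems
\ref{thm:main} and \ref{thm:limit} must agree. Under (a) and (b), this means
that $\eta(\theta)$ and $P_\theta(A)$ are uncorrelated under $G$, and the plain
average of $h$ over the respondents is then also consistent. Assumption
\ref{as:exist} is thus a substantial restriction in applications to
nonresponse, whichever proof of Theorem \ref{thm:main} is used.

\bigskip
\noindent{\bf\Large References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}

\item Greenshtein, E. (2024). Consistent empirical Bayes estimation of the mean
of a mixing distribution without identifiability assumption. With applications
to treatment of non-response. arXiv:2405.05656.

\item Greenshtein, E. (2025). Consistent empirical Bayes estimation of the mean
of a mixing distribution with applications to treatment of nonresponse.
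arXiv:2511.15373.

\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the
mean of a function of the latent variable with applications to the treatment of
nonresponse. arXiv:2607.07516.

\item Kalai, A. and Vempala, S. (2005). Efficient algorithms for online
decision problems. {\it J. Comput. System Sci.} 71, 291--307.

\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum
likelihood estimator in the presence of infinitely many incidental parameters.
{\it Ann. Math. Statist.} 27, 887--906.

\item Kot{\l}owski, W. and Gr\"unwald, P. (2011). Maximum likelihood vs.\
sequential normalized maximum likelihood in on-line density estimation.
{\it Proc. 24th Conference on Learning Theory}, PMLR 19, 457--476.

\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and
Applications.} IMS, Hayward, CA.

\item Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal
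excess risk in misspecified density estimation and logistic regression.
{\it J. Mach. Learn. Res.} 23. arXiv:1912.10784.

\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for
certain nonparametric families, in particular: mixtures. {\it J. Statist.
Plann. Inference} 19, 137--158.

\item Redner, R. (1981). Note on the consistency of the maximum likelihood
estimate for nonidentifiable distributions. {\it Ann. Statist.} 9, 225--228.

\item Roos, T. and Rissanen, J. (2008). On sequentially normalized maximum
likelihood models. {\it Workshop on Information Theoretic Methods in Science
and Engineering}, Tampere.

\item Scheff\'e, H. (1947). A useful convergence theorem for probability
distributions. {\it Ann. Math. Statist.} 18, 434--438.

\item van de Geer, S. (1993). Hellinger-consistency of certain nonparametric
maximum likelihood estimators. {\it Ann. Statist.} 21, 14--44.

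\end{list}

\end{document}
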